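# Identifying Vertices below the Partial Recovery Threshold of Graph Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two correlated Erdős–Rényi graphs with mean degree $\lambda$ and correlation $s<1$ cannot be aligned on a positive fraction of their vertices when $\lambda s\le 1$. We ask how many vertices can still be matched with confidence, and answer for all $\lambda s<1$. Polynomially many vertices can be matched without any error if and only if $s^2$ exceeds Otter's constant $\alpha\approx0.338$, however small $\lambda$ is. The optimal number is then $n^{(1-\beta)/(1+\beta)+o(1)}$, and it becomes $n^{1-\beta+o(1)}$ if a vanishing fraction of errors is allowed. Here $\beta$ is a moment exponent of the likelihood ratio of correlated Galton–Watson trees. A near-quadratic algorithm attains both exponents, and the whole optimal trade-off between right and wrong matches. The converse rests on exchanges of small tree components, which bound the posterior odds of a match by a local quantity.

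## 1. Introduction

Graph alignment is the task of finding the hidden correspondence between the vertices of two similar graphs. One of its motivations is the de-anonymization of social networks [NS09]. In that application, the failure of partial recovery is a weak guarantee: an attacker who is sure of the identity of $n^{0.1}$ people has already done harm. We determine when such an attack exists and how large it can be.

**Correlated Erdős–Rényi model.** Fix $\lambda>0$ and $s\in(0,1)$. Independently, each pair of vertices of $[n]$ is a two-colored edge with probability $\lambda s/n$, a blue edge with probability $\lambda(1-s)/n$, a red edge with probability $\lambda(1-s)/n$, and a non-edge otherwise. The graph $\mathcal G$ consists of the blue and two-colored edges, and $\mathcal G'$ of the red and two-colored ones. We observe $\mathcal G$ and the relabeled graph $\mathcal H=\mathcal G'^{\pi^*}$, where $\pi^*$ is a uniform permutation.

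**Identification in the sparse regime.** A *list* is a set $\hat M\subset[n]^2$ computed from $(\mathcal G,\mathcal H)$, possibly with extra randomness. A pair $(i,j)$ is *right* if $j=\pi^*(i)$ and *wrong* otherwise. Let $R$ and $W$ count the right and wrong pairs of $\hat M$. Our question is how large $R$ can be for a given budget on $W$, and in particular when $W=0$.

**Results in the regime with constant mean degree and correlation.** Ganassali, Lelarge and Massoulié [GLM21] proved that every permutation-valued estimator has overlap $o(n)$ when $\lambda s\le1$. Ding and Du [DD23] proved that a linear overlap is attainable when $\lambda s>1$. The attainable fraction is studied in [Du25, Vas26].

Polynomial-time algorithms reach a linear overlap when $s^2>\alpha$ and $\lambda$ is large enough [GMS24, MWXY23], and the algorithm of [MWXY23] makes no error. All these positive results need a giant component in the intersection graph. To our knowledge, the number of vertices that can be identified without one has not been determined.

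**Main result.** Write $\mu=\lambda s$, and let $\tau$ be a Galton–Watson tree with offspring law $\mathrm{Poi}(\mu)$. Give each of its vertices $\mathrm{Poi}(\lambda(1-s))$ extra children, each the root of a $\mathrm{Poi}(\lambda)$ Galton–Watson tree. Doing this twice independently yields two trees $t,t'$.

Let $P_d$ be the law of the unlabeled pair cut at depth $d$, let $Q_d$ be the product of its marginals, and put $L_d=P_d/Q_d$. Define
$$\Phi_d(q)=\mathbb E_{P_d}[L_d^{\,q}],\qquad \beta=\sup\Big\{q\in[0,1]:\ \sup_d\Phi_d(q)<\infty\Big\},\qquad \rho(a)=\frac{1-\beta+a\beta}{1+\beta}.$$

**Theorem 1.** *Fix $a\in[0,2)$ and $\varepsilon>0$.*

*(i) If $\lambda s<1$, every list satisfies*
$$\mathbb P\big(W<n^a,\ R\ge n^{\rho(a)+\varepsilon}\big)\to0 .$$

*(ii) If $s^2>\alpha$, then for any $\lambda>0$ there is a list, computed in $n^{2+o(1)}$ arithmetic operations, such that*
$$\mathbb P\big(W<n^a,\ R\ge n^{\rho(a)-\varepsilon}\big)\to1 .$$

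**Proposition 2.** *We have $\beta<1$ if and only if $s^2>\alpha$. In that case put $g=\log(s^2/\alpha)$. If $\mu<1$, then*
$$0<1-\beta\le \frac{g}{g+\mu-1-\log\mu}<1 .$$
*For fixed $s$, we have $1-\beta\sim g/\log(1/\lambda)$ as $\lambda\to0$.*

These results split the impossible phase $\lambda s<1$ in two. If $s^2\le\alpha$, at most $n^{o(1)}$ vertices can be identified. If $s^2>\alpha$, the answers are as follows.

- **No error.** The case $a=0$ shows that the optimal size of an error-free list is $n^{(1-\beta)/(1+\beta)+o(1)}$.
- **Few errors.** The map $\rho$ has slope at most $1/2$ and fixed point $1-\beta$. Taking $a$ just below this point gives $n^{1-\beta-o(1)}$ right pairs with $W=o(R)$. No list of polynomially larger size is even half right. To see this, take $a$ just above $1-\beta$, subsample the list to just under $n^a$ pairs, and apply (i).

The $o(n)$ bound of [GLM21] also becomes polynomial. By Theorem 3 below, every permutation-valued estimator has expected overlap at most $n^{1/(1+\beta)+o(1)}$. We do not determine the exact exponent of the overlap, and our converse does not cover the line $\lambda s=1$.

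**Further related work.** For $\lambda s<1$, the condition $s^2>\alpha$ is also the threshold for strongly detecting that the graphs are correlated [MWXY24, Fen25]. Feng [Fen25] points out the resulting gap between detection and partial recovery. Theorem 1 shows that this gap closes when recovery means identifying polynomially many vertices. For growing degrees, a near-quadratic error-free algorithm is given in [CWY26].

Our algorithm is a variant of MPAlign [GML24], and it uses the dangling trees introduced in [GM20]. It is shown in [GML24] that one-sided tree tests do not exist when $\lambda s\le1$. We use instead the polynomial tail of $L_d$. Our converse develops the idea of [GLM21] that isomorphic small trees can be exchanged. We combine it with double counting of switchings, as in [MW90], and with a cavity argument.

## 2. Main results and global intuition

### 2.1. Some definitions

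All subgraphs denoted by $F$ are spanning. For a vertex set $S$, let $E_G(S)$ be the set of edges of $G$ meeting $S$, and let $e_G(S)=|E_G(S)|$. Put
$$\zeta=\frac{s}{\lambda(1-s)^2},\qquad K=\lfloor\sqrt{\log n}\rfloor .$$

**Facts on trees.** We use three published results.

- [GML24, Lemma 2.1] We have $L_0=1$. If the roots of $t,t'$ have $c,c'$ children, then
$$L_{d+1}(t,t')=e^{\mu}(1-s)^{c+c'}\sum_{\mathfrak m}\prod_{(v,v')\in\mathfrak m}\zeta\,L_d(t_v,t'_{v'}),\tag{1}$$
where $\mathfrak m$ ranges over partial matchings between the two sets of children.
- [GMS24, Theorem 4] We have $L_d(t,t')=\sum_\sigma s^{|\sigma|-1}f_\sigma(t)f_\sigma(t')$. Here $\sigma$ ranges over unlabeled rooted trees of depth at most $d$, and the $f_\sigma$ are orthonormal for the law of $t$.
- [Ott48] The number $A_k$ of unlabeled rooted trees with $k$ vertices is asymptotic to a constant times $k^{-3/2}\alpha^{-k}$.

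If $\phi$ is an isomorphism between induced subtrees $G[S]$ and $H[\phi S]$ with $k$ vertices, its *weight* is
$$w(S,\phi)=\zeta^{k-1}e^{\mu k}(1-s)^{e_G(S)+e_H(\phi S)}.$$
Let $\Lambda(t,t')$ be the total weight of the root-preserving isomorphisms between finite subtrees of $t$ and $t'$. By induction from (1), those of depth less than $d$ have total weight at most $L_d$. Monotone convergence gives
$$\mathbb E[\Lambda^q]<\infty\qquad\text{for }0<q<\beta.\tag{2}$$

**The posterior.** Define $p$ and $p'$ by
$$(1-p)(1-p')=1-\lambda/n,\qquad (1-p)(1-p')^2=1-\lambda(2-s)/n.$$
Then $p\sim\mu/n$ and $p'\sim\lambda(1-s)/n$. We realize $\mathcal G=\mathcal I\cup\mathcal A$ and $\mathcal G'=\mathcal I\cup\mathcal B$, where $\mathcal I,\mathcal A,\mathcal B$ are independent Erdős–Rényi graphs with edge probabilities $p,p',p'$.

A *configuration* of $(G,H)$ is a pair $(F,\pi)$ with $F\subset G$ and $F^\pi\subset H$. By Bayes' formula, the posterior law of $(\mathcal I,\pi^*)$ gives it a probability proportional to
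$$z^{e(F)},\qquad z=\frac{p}{(1-p)p'^2}\sim\zeta n .$$
We call $z^{e(F)}$ its *mass*. The total mass $Z(G,H)$ is increasing in both graphs.

### 2.2. General intuition on the main result

Suppose that $L_d$ is about $x$ for the neighborhoods of $i$ and $j$. Since the prior odds of this match are $1/n$, its posterior odds should be about $x/n$. Roughly $nx^{-\beta}$ right pairs and $n^2x^{-1-\beta}$ wrong pairs reach the level $x$, and eliminating $x$ gives $\rho$.

The difficulty is to show that the rest of the two graphs cannot raise these odds by a polynomial factor. The following theorem expresses this and is the core of the paper.

**Theorem 3.** *Let $\lambda s<1$, $0<q<\beta$ and $\varepsilon>0$. For $n$ large enough, every list satisfies*
$$\mathbb E R\le n^{\varepsilon}\Big[1+n\,\big(\mathbb EW/n^2\big)^{q/(1+q)}\Big].$$
*This holds uniformly if the graphs are drawn with a parameter $\lambda_n$ such that $|\lambda_n-\lambda|\le(\log n)^{-1/3}$.*

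To deduce Theorem 1(i), we must handle lists that make very many errors on a rare event. An oracle that checks a few rows removes this possibility.

*Proof of Theorem 1(i).* Let $\mathcal T$ be the event in the statement. Delete from $\hat M$ every row $\{i\}\times[n]$ that contains more than $2n^a$ of its pairs. This changes nothing on $\mathcal T$.

Put each vertex in a set $U$ independently with probability $\eta=(\log n)^{-2}$. Let $\bar U$ be the union of the components of $\mathcal I$ that meet $U$. The oracle reveals $U$, $\bar U$, the restriction of $\pi^*$ to $\bar U$, and all observed edges meeting $\bar U$ or $\pi^*(\bar U)$.

Set $\hat M'=\emptyset$ if $|\bar U|>n/\sqrt{\log n}$, or if the rows indexed by $U$ contain at least $n^a$ wrong pairs. Otherwise let $\hat M'=\hat M\cap(\bar U^c\times\pi^*(\bar U)^c)$.

Let $w_i\le2n^a$ be the number of wrong pairs in row $i$. Given the $w_i$,
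$$\mathbb P\Big(\sum_{i\in U}w_i<n^a\Big)\le e\prod_i\big(1-\eta(1-e^{-w_i/n^a})\big)\le \exp\Big(1-\frac{\eta W}{3n^a}\Big).$$
Hence $\mathbb EW(\hat M')\le3n^a/\eta$. With high probability, all components of $\mathcal I$ have size $O(\log n)$. Each is then hit by $U$ with probability $o(1)$, and $|\bar U|=O(n/\log n)$ with high probability. Therefore
$$\mathbb ER(\hat M')\ge(\mathbb P(\mathcal T)-o(1))\,n^{\rho(a)+\varepsilon}.$$

No edge of $\mathcal I$ leaves $\bar U$, and the edges of $\mathcal A$ and $\mathcal B$ that leave it are i.i.d. So, given the revealed data, the graphs on $\bar U^c$ and $\pi^*(\bar U)^c$ follow the correlated model with $n'=n-|\bar U|$ vertices and parameter $\lambda n'/n$. Apply Theorem 3 conditionally, with $q$ close to $\beta$, and then Jensen's inequality. This gives $\mathbb ER(\hat M')\le n^{\rho(a)+\varepsilon/2}$, so $\mathbb P(\mathcal T)\to0$. ∎

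Theorem 1(ii) is proved in Appendix A and Proposition 2 in Appendix B.1. Until the end of Section 4 we assume $\mu<1$. We use only that $np\to\mu$ and $np'\to\lambda(1-s)$, which accounts for the uniformity in Theorem 3.

### 2.3. Typical graphs and their small tree components

Given $F\subset G$, call a component of $G$ *open* if all its edges lie in $F$, and *closed* if none does. For an unlabeled tree $T$ with $2\le|T|\le K$, let $\bar o_T$ and $\bar c_T$ be the expected numbers of open and closed components of type $T$ when $(G,F)=(\mathcal G,\mathcal I)$. Uniformly in $T$,
$$\bar o_T,\ \bar c_T\ge n^{1-o(1)},\qquad \frac{\bar o_T}{\bar c_T}=\omega^{|T|-1},\qquad \omega:=\frac{p}{(1-p)p'}\to\frac{s}{1-s}.\tag{3}$$

Fix constants $C_1,C_2$. A subgraph $F\subset G$ is *regular* if:

- **(R1)** for each such $T$, the numbers of open and closed components of type $T$ are within a factor $1\pm1/\log n$ of $\bar o_T$ and $\bar c_T$;
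- **(R2)** $F$ has at least $(1-1/\log n)\,n(1-p)^{n-1}$ isolated vertices;
- **(R3)** from any vertex, at most $C_1\log n$ vertices can be reached by paths of $G$ using at most one edge outside $F$.

A configuration $(F,\pi)$ is regular if both $F\subset G$ and $F^\pi\subset H$ are regular.

A graph $G$ is *tame* if it has at least two isolated vertices and every connected set $U$ with $|U|\le C_1\log n$ satisfies
$$e(G[U])\le|U|+C_2,\qquad \sum_{v\in U}\deg(v)\log(1+\deg(v))\le C_2\log n .$$
For such a set $U$, any $U'\subset U$ and any $D\ge1$, it follows that
$$\sum_{v\in U'}\deg(v)\le D|U'|+\frac{C_2\log n}{\log(1+D)}.\tag{4}$$
In particular, a tame graph has maximum degree $o(\log n)$.

**Lemma 4.** *For suitable $C_1,C_2$, with probability $1-n^{-1+o(1)}$ the graphs $\mathcal G,\mathcal H$ are tame and $(\mathcal I,\pi^*)$ is regular.*

The proof is deferred to Appendix B.2.

## 3. Exchanging small trees

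This section is deterministic, and all its $o(1)$ terms are uniform.

### 3.1. Switching in one graph

We first show that, among subgraphs of a fixed isomorphism type, avoiding a given edge costs a factor $1-s$, as it would under independent percolation. The small components of $G$ serve as a reservoir that absorbs any change of type.

Let $S$ be a connected set in $G$. Call $F$ *$S$-cleared* if $F=F^+-E_G(S)$ for some regular $F^+$ in which $S$ lies within one component.

**Lemma 5.** *Let $G$ be tame and $E_0\subset E_G(S)$. Let $u=(u_1,\dots,u_m)$ be distinct vertices outside $S$, each an endpoint of an edge of $E_0$. For every isomorphism class $\mathcal K$ of graphs with $m$ ordered marked vertices,*
$$\#\{F\ S\text{-cleared}:(F,u)\in\mathcal K\}\le n^{o(1)}(1-s)^{e_G(S)-|E_0|}\ \#\{F\subset G-E_0:(F,u)\in\mathcal K\}.$$

*Proof.* The *reservoir* consists of the components of $G$ that are trees with $2$ to $K$ vertices and do not contain $S$. Fix the restriction $F_0$ of $F$ to the complement of the reservoir. Let $\mathcal N(F_0)$ be the set of subgraphs counted on the left that have this restriction, and assume it is nonempty.

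Call *pieces* the components of $F_0$ outside $S$ that are adjacent to $S$ in $G$. Let $\bar S$ be the union of $S$ and the pieces. It is connected in $G$, and $|\bar S|\le C_1\log n$ by (R3).

**Step 1: setting aside a few edges.** Let $D=\lfloor(\log n)^{1/10}\rfloor$. We form a set $\mathrm{Cut}\subset E_G(S)$, depending only on $F_0$, from the following edges.

1. The edges of $E_0$.
2. The edges of $G[S]$ outside a fixed spanning tree, and all edges from $S$ to a piece that is not a tree attached by a single edge. There are $O(1)$ of these, since $G[\bar S]$ has at most $C_2+1$ independent cycles.
3. The remaining edges to pieces of size greater than $D$. There are at most $|\bar S|/D$.
4. The edges at vertices of $S$ of degree greater than $D$. There are at most $C_2\log n/\log D$.
5. At most $|S|/D$ edges that split the remaining forest on $S$ into parts of size at most $D^2$. To find them, root the forest and repeatedly detach a minimal subtree with at least $D$ vertices.

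Thus $|\mathrm{Cut}|\le|E_0|+o(\log n)$. Items 1 and 2 disconnect from $S$ every piece containing a marked vertex. Hence, for any $J\subset E_G(S)\setminus\mathrm{Cut}$, adding $J$ to $F_0$ only merges unmarked trees into unmarked trees of size at most $D^2(1+D^2)\le K$.

**Step 2: restoring the isomorphism class.** Fix such a $J$. For $2\le|T|\le K$, let $\delta_T$ be the resulting change in the number of unmarked components of type $T$. Then
$$\sum_T(|T|-1)\delta_T=|J|,\qquad\sum_T|\delta_T|=O(\log n).$$

Given $F\in\mathcal N(F_0)$, add $J$. For each $T$ with $\delta_T>0$, close $\delta_T$ open reservoir components of type $T$. For each $T$ with $\delta_T<0$, open $|\delta_T|$ closed ones. This restores the number of components of every type other than the unmarked isolated vertex. The total number of vertices is fixed, so that type is restored too. The resulting subgraph $\tilde F\subset G-E_0$ therefore satisfies $(\tilde F,u)\in\mathcal K$.

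We now count in both directions, using (R1) and (3). If $\delta_T>0$, the number of forward choices for type $T$ is at least $((1-o(1))\bar o_T)^{\delta_T}/\delta_T!$. The number of ways to undo them from $\tilde F$ is at most $((1+o(1))\bar c_T)^{\delta_T}/\delta_T!$. If $\delta_T<0$, the same holds with $|\delta_T|$ in place of $\delta_T$ and with $\bar o_T,\bar c_T$ exchanged. So the number of distinct subgraphs $\tilde F$ obtained is at least
$$(1-o(1))^{O(\log n)}\prod_T\omega^{(|T|-1)\delta_T}\,|\mathcal N(F_0)|=n^{-o(1)}\omega^{|J|}\,|\mathcal N(F_0)|.$$

**Step 3: summation.** The subgraph $\tilde F$ determines both $J=\tilde F\cap E_G(S)$ and $F_0$, so we may sum over these. We have $e_G(S)=O(\log n)$ and $1+\omega\to1/(1-s)$. Hence
$$\sum_J\omega^{|J|}=(1+\omega)^{e_G(S)-|\mathrm{Cut}|}\ge n^{-o(1)}(1-s)^{-(e_G(S)-|E_0|)},$$
which proves the lemma. ∎

### 3.2. Switching in both graphs

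A *pattern at $(i,j)$* consists of:

- an isomorphism $\phi$ between induced subtrees $G[S]$ and $H[\phi S]$, with $i\in S$ and $\phi(i)=j$;
- a set $X$ of *exits* $(v,u,u')$, with $v\in S$, $vu\in G$ and $\phi(v)u'\in H$. The vertices $u$ are distinct and outside $S$, and the vertices $u'$ are distinct and outside $\phi S$.

A configuration $(F,\pi)$ *follows* the pattern if $\pi=\phi$ on $S$, if $\pi(u)=u'$ for every exit, and if the edges of $F$ meeting $S$ are exactly those of $G[S]$ and the exit edges $vu$.

Let $Z_X$ denote the total mass of the configurations with $\pi(u)=u'$ for every exit. Put $\bar z=z/(1-s)^2$.

**Lemma 6.** *Let $G,H$ be tame. Let $E_0$ consist of the exit edges in $G$ and all edges at $i$, and let $E_0'$ consist of the exit edges in $H$. The regular configurations following the pattern have total mass at most*
$$n^{-1+o(1)}\,w(S,\phi)\,\bar z^{\,|X|}\,Z_X(G-E_0,\,H-E_0').$$

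*Proof.* Let $k=|S|$ and $m=|X|$. By (R3), we may assume $k\le C_1\log n$. Delete the $k-1+m$ edges of the configuration that meet $S$. This operation is injective and divides the mass by $z^{k-1+m}$. It leaves an $S$-cleared $F\subset G$ and a $\phi S$-cleared $F'\subset H$. Marked by the vertices $u$ and $u'$ respectively, these belong to a common class $\mathcal K$.

Given $F$ and $F'$, there are $\mathrm{aut}(\mathcal K)$ isomorphisms between them that respect the marks. A proportion $1/[x(x-1)\cdots(x-k+1)]$ of these agree with $\phi$ on $S$, where $x$ is the number of unmarked isolated vertices. By (R2), this proportion is at most $n^{o(1)}(ne^{-\mu})^{-k}$. The mass to be bounded is therefore at most
$$n^{o(1)}z^{k-1+m}(ne^{-\mu})^{-k}\sum_{\mathcal K}z^{e(\mathcal K)}\,\mathrm{aut}(\mathcal K)\,N_G(\mathcal K)N_H(\mathcal K),$$
where $N_G$ and $N_H$ count the cleared subgraphs in the class.

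Apply Lemma 5 to both counts, noting that $|E_0|\le m+o(\log n)$ and $|E_0'|=m$. The sum is then at most
$$n^{o(1)}(1-s)^{e_G(S)+e_H(\phi S)-2m}\,Z_X(G-E_0,H-E_0').$$
Finally, $z^{k-1}=n^{o(1)}(\zeta n)^{k-1}$. ∎

## 4. Averaging over distant vertices, proof of Theorem 3

Let $Z^{\rm reg}_{ij}$ be the mass of the regular configurations with $\pi(i)=j$. Let $Z^-_{ij}$ be the mass of all configurations with $\pi(i)\ne j$. Up to the regularity condition, $Y_{ij}=Z^{\rm reg}_{ij}/Z_{ij}^-$ is the posterior odds of the match $(i,j)$.

**Proposition 7.** *Let $0<q<\beta$ and $\varepsilon>0$. For $n$ large enough, for all $i$ and all $y>0$,*
$$\mathbb P(Y_{i\pi^*(i)}>y)\le n^\varepsilon\big(n^{-1}+(ny)^{-q}\big).$$

When $\lambda>1$, each graph has a giant component, and a configuration can run far from $i$. We therefore stop it at a bounded level, and show that what lies beyond contributes little on average.

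### 4.1. The neighborhood of a vertex

By symmetry we take $\pi^*=\mathrm{id}$, and write $G=\mathcal G$ and $H=\mathcal G'$. The *level* $h(v)$ is the least number of edges outside $\mathcal I$ on a path of $G$ from $i$ to $v$. Define $h'$ in the same way in $H$, and put $V_\ell=\{h\le\ell\}$ and $V'_\ell=\{h'\le\ell\}$.

Fix a large integer $r$ and a constant $C(r)$. Let $\mathcal E$ be the event that:

- $G$ and $H$ are tame;
- the set $V_{r+1}\cup V'_{r+1}$ has at most $C(r)\log n$ vertices;
- the edges of $\mathcal I,\mathcal A,\mathcal B$ inside this set, counted with multiplicity, form a tree.

On $\mathcal E$, let $\Lambda_r$ be the sum of $w(S,\phi)$ over all $(S,\phi)$ with $i\in S\subset V_r$, $\phi(i)=i$ and $\phi S\subset V'_r$.

**Lemma 8.** *For $C(r)$ large enough, $\mathbb P(\mathcal E^c)\le n^{-1+o(1)}$. For $0<q<\beta$, we have $\mathbb E[\mathbf 1_{\mathcal E}\Lambda_r^q]\le n^{o(1)}$.*

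The proof is deferred to Appendix B.3.

### 4.2. Proof of Proposition 7

Fix $\ell\in[r]$. A pair of vertices is *$G$-fresh* if one end has $h=\ell$ and the other has $h>\ell$. Define *$H$-fresh* pairs using $h'$.

Let $\mathcal F_\ell$ be generated by $\mathcal I$, the sets $V_{\ell-1},V_\ell,V'_{\ell-1},V'_\ell$, and the variables of $\mathcal A$ and $\mathcal B$ on pairs that are not fresh for the corresponding graph. The fresh variables do not affect levels up to $\ell$, and no fresh pair belongs to $\mathcal I$. Hence, given $\mathcal F_\ell$, the fresh pairs are edges of their respective graphs independently with probability $p'$.

Let $\mathcal S_\ell$ be the set of isomorphisms $(S,\phi)$ between induced subtrees such that $i\in S\subset V_\ell$, $\phi(i)=i$, $\phi S\subset V'_\ell$ and $|S|\le C_1\log n$, and such that
$$\partial S:=\{v\in S:\max(h(v),h'(\phi v))=\ell\}$$
has at most $C_1\log n/r$ elements.

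A *candidate* for $(S,\phi)$ is a triple $x=(v,u,u')$ with $v\in\partial S$ that satisfies three conditions:

- $vu$ is $G$-fresh or is an edge of $G[V_\ell]$;
- $\phi(v)u'$ is $H$-fresh or is an edge of $H[V'_\ell]$;
- the number $f(x)$ of fresh pairs among these two is at least one.

Below, $X$ ranges over sets of candidates whose vertices $u$ are distinct and outside $S$, and whose vertices $u'$ are distinct and outside $\phi S$. All these families are $\mathcal F_\ell$-measurable.

**Step 1: each configuration follows a local pattern.** Work on $\mathcal E$, and let $(F,\pi)$ be regular with $\pi(i)=i$. The component of $i$ in $F$ has at most $C_1\log n$ vertices. The height $\max(h(v),h'(\pi v))$ changes by at most one along its edges. Some height $\ell\in[r]$ is taken by at most $C_1\log n/r$ of its vertices.

Let $S$ be the component of $i$ in the restriction of $F$ to heights at most $\ell$, and let $\phi=\pi|_S$. Since $G[V_{r+1}]$ and $H[V'_{r+1}]$ are trees, $(S,\phi)\in\mathcal S_\ell$, and the edges of $F$ leaving $S$ have distinct outer ends. Each such edge $vu$ goes from height $\ell$ to height $\ell+1$, so $(v,u,\pi u)$ is a candidate. Thus $(F,\pi)$ follows a pattern $(S,\phi,X)$ of the above form.

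**Step 2: bounding the odds.** Let $\mathcal O_X$ be the event that all fresh pairs of $X$ are edges. Obtain $(G^X,H^X)$ by deleting these pairs from their respective graphs, and also deleting the edges of $G$ at $i$. Put
$$\langle X\rangle_{G,H}=Z_X(G,H)/Z(G,H).$$
By monotonicity,
$$Z_X(G-E_0,H-E_0')\le\langle X\rangle_{G^X,H^X}\,Z(G^\emptyset,H).$$

On $\mathcal E$, the graph $G^\emptyset$ has an isolated vertex other than $i$. Exchanging it with $i$ sends the configurations with $\pi(i)=i$ injectively to configurations of equal mass with $\pi(i)\ne i$. Hence $Z(G^\emptyset,H)\le2Z^-_{ii}$.

Let $w_\ell\ge w$ be the weight computed in $G[V_\ell]$ and $H[V'_\ell]$. Step 1 and Lemma 6 give, on $\mathcal E$,
$$Y_{ii}\le n^{-1+o(1)}\sum_{\ell=1}^r\Xi_\ell,\qquad \Xi_\ell:=\sum_{(S,\phi)\in\mathcal S_\ell}w_\ell(S,\phi)\sum_X\bar z^{\,|X|}\mathbf 1_{\mathcal O_X}\langle X\rangle_{G^X,H^X}.\tag{5}$$

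**Step 3: averaging over fresh edges.** Let $\bar p=p'/(1-p')$. Switching the fresh pairs of $X$ from present to absent shows that
$$\mathbb E\big[\mathbf 1_{\mathcal O_X}\langle X\rangle_{G^X,H^X}\mid\mathcal F_\ell\big]\le\Big(\prod_{x\in X}\bar p^{\,f(x)}\Big)\,\mathbb E\big[\langle X\rangle_{G^\emptyset,H}\mid\mathcal F_\ell\big].$$
The posterior on the right no longer depends on $X$. So we may fix a permutation $\pi$ and sum over $X$ first.

Write $\deg_\ell$ for degrees in $G[V_\ell]$ and $H[V'_\ell]$. For a given $v\in\partial S$, consider the candidates $(v,u,\pi u)$. At most $\deg_\ell(v)+\deg_\ell(\phi v)$ of them have $f=1$, and at most $n$ have $f=2$. Both $\bar z\bar p$ and $n\bar p$ are bounded. Therefore
$$\sum_X\prod_{x=(v,u,u')\in X}\bar z\,\bar p^{\,f(x)}\mathbf 1_{\pi(u)=u'}\le e^{C_3b_\ell},\qquad b_\ell:=\sum_{v\in\partial S}\big(1+\deg_\ell(v)+\deg_\ell(\phi v)\big),$$
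where $C_3$ does not depend on $r$ or $\pi$. We obtain
$$\mathbb E[\Xi_\ell\mid\mathcal F_\ell]\le\Gamma_\ell:=\sum_{(S,\phi)\in\mathcal S_\ell}w_\ell(S,\phi)\,e^{C_3b_\ell}.$$

**Step 4: conclusion.** On $\mathcal E$, apply (4) with $D=\sqrt r$ to $\partial S$ and to its image. Their sizes and total degrees add up to at most $\varepsilon_r\log n$, where $\varepsilon_r\to0$ as $r\to\infty$. This bounds $b_\ell$. It also bounds the number of edges counted in $w$ but not in $w_\ell$, since these meet $\partial S$ or its image. Hence $\Gamma_\ell\le n^{C_4\varepsilon_r}\Lambda_r$ on $\mathcal E$, with $C_4$ independent of $r$.

Use (5), the conditional Markov inequality, and $\min(1,x)\le x^q$:
$$\mathbb P(Y_{ii}>y)\le\mathbb P(\mathcal E^c)+\sum_{\ell=1}^r\mathbb E\min\Big(1,\frac{n^{o(1)}\Gamma_\ell}{ny}\Big)\le(r+1)\mathbb P(\mathcal E^c)+\frac{n^{C_4\varepsilon_r+o(1)}}{(ny)^q}\,\mathbb E[\mathbf 1_{\mathcal E}\Lambda_r^q].$$
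Take $r$ large and apply Lemma 8. ∎

### 4.3. Proof of Theorem 3

By Lemma 4, irregular configurations contribute at most $n^{o(1)}$ to $\mathbb ER$. The regular ones contribute $\mathbb E\sum_{(i,j)\in\hat M}Z^{\rm reg}_{ij}/Z$.

The pairs with $Y_{ij}\le y$ contribute at most $y\,\mathbb E\sum_{(i,j)\in\hat M}Z^-_{ij}/Z=y\,\mathbb EW$. The other pairs contribute at most $\sum_i\mathbb P(Y_{i\pi^*(i)}>y)$. By Proposition 7,
$$\mathbb ER\le y\,\mathbb EW+2n^{\varepsilon/2}\big(1+n(ny)^{-q}\big).$$
Choose $ny=(n^2/\mathbb EW)^{1/(1+q)}$, or let $y\to\infty$ if $\mathbb EW=0$. ∎

## Appendix A. Proof of Theorem 1(ii)

Here $\lambda>0$ is arbitrary and $s^2>\alpha$. By Proposition 2, $\beta<1$, so $\rho(a)>0$. We may assume $\varepsilon<\rho(a)$. Set
$$d=\lfloor\sqrt{\log n}\rfloor,\qquad y=n^{\frac{2-a}{4(1+\beta)}},\qquad\Delta=\frac{\log n}{\sqrt{\log\log n}}.$$

Call a vertex *clean* if it has degree four and its ball of radius $d+1$ induces a tree with degrees at most $\Delta$. A clean vertex carries four dangling trees of depth at most $d$, rooted at its neighbors.

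> **Algorithm 1.** Accept $(i,j)$ if $i$ is clean in $\mathcal G$, $j$ is clean in $\mathcal H$, and their dangling trees can be paired so that $L_d\ge y$ for all four pairs. Output each accepted pair independently with probability $n^{-\varepsilon/2}$.

The balls of clean vertices have $n^{o(1)}$ vertices. Each sum in (1) takes $2^{\Delta}\Delta^{O(1)}=n^{o(1)}$ operations by dynamic programming over subsets. The total cost is thus $n^{2+o(1)}$.

**Lemma 9.** *We have $P_d(L_d\ge y)=y^{-\beta+o(1)}$.*

*Proof.* The upper bound is Markov's inequality. For the lower bound, fix $\beta<q<q'<1$. There are arbitrarily large $y_0$ for which some $d_0$ satisfies $P_{d_0}(L_{d_0}\ge y_0)\ge y_0^{-q'}$, since otherwise $\sup_d\Phi_d(q)$ would be finite. Fix such a pair $(y_0,d_0)$.

For $m=O(\log n)$, take a rooted tree with $m$ leaves, all at depth $d-d_0$, in which every internal vertex has one or two children. It can be chosen with at most $m+d$ internal vertices, by giving it $\lceil m/2^k\rceil$ vertices at depth $d-d_0-k$.

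With probability at least $c^{m+d}$, the first $d-d_0$ generations of $\tau$ form this tree and its internal vertices receive no extra children. Here $c\in(0,1)$ depends only on $\lambda$ and $s$. The $m$ pairs of subtrees below the leaves are then independent with law $P_{d_0}$. Keep only the true matching in (1). After decreasing $c$ if necessary, we get $L_d\ge c^{m+d}\prod_{k\le m}L^{(k)}_{d_0}$.

Taking $m=\lceil\log(yc^{-d})/\log(cy_0)\rceil$ gives
$$P_d(L_d\ge y)\ge c^{m+d}y_0^{-q'm}=y^{-\frac{q'\log y_0+\log(1/c)}{\log(cy_0)}-o(1)}.$$
Let $y_0\to\infty$, then $q'\downarrow\beta$. ∎

Put $P=P_d(L_d\ge y)$ and $Q=Q_d(L_d\ge y)$. Since $Q\le P/y$,
$$P^4=n^{\rho(a)-1+o(1)},\qquad Q\le n^{-(2-a)/4+o(1)}.$$

Take $\pi^*=\mathrm{id}$, and measure distances in the union graph $\mathcal G\cup\mathcal G'$. Except with probability $n^{-\omega(1)}$, its degrees are at most $\Delta$, so its balls of radius $3d+3$ have $n^{o(1)}$ vertices. By the usual exploration, each such ball can be coupled to a colored Poisson Galton–Watson tree, with failure probability $n^{-1+o(1)}$.

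**Right pairs.** Let $\chi_i$ indicate that $(i,i)$ is accepted, and put $N=\sum_i\chi_i$. With probability bounded below, the root of the coupled tree has exactly four children, all joined to it by two-colored edges. The four dangling pairs are then independent with law $P_d$. Hence
$$\mathbb EN\ge n\big(\Omega(P^4)-n^{-1+o(1)}\big)=n^{\rho(a)+o(1)}.$$

Let $N^{(e)}$ be the value of $N$ after resampling the pair $e$. Let $B(e)$ be the set of vertices within distance $d+1$ of an end of $e$. Then
$$(N-N^{(e)})_+^2\le\mathbf 1_{e\text{ changes}}\,|B(e)|\sum_{i\in B(e)}\chi_i.$$
When degrees are at most $\Delta$, we have $|B(e)|\le n^{o(1)}$. Moreover, for each $i$, the conditional expected number of changing pairs $e$ with $i\in B(e)$ is $n^{o(1)}$. The Efron–Stein inequality gives $\mathrm{Var}\,N\le n^{o(1)}\mathbb EN+o(1)$. So $N\ge n^{\rho(a)-o(1)}$ with high probability.

**Wrong pairs.** Delete a fixed set of $O(d)$ vertices, and fix $k\le4$ roots in each graph. Consider the event that their depth-$d$ balls are pairwise disjoint trees with prescribed shapes $t_1,t_1',\dots,t_k,t'_k$ of size $n^{o(1)}$. We claim that its probability is at most
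$$(1+o(1))\prod_{l\le k}Q_d(t_l,t'_l).\tag{6}$$
Indeed, a shape $t$ has at most $n^{|t|-1}/\mathrm{aut}(t)$ labelings, and each of its edges has probability $\lambda/n$. Each vertex of depth less than $d$ has no neighbor, in its own graph, outside the $2k$ trees. This has probability $(1-\lambda/n)^{n-n^{o(1)}}$. All these events involve distinct pairs, and their product gives (6).

We split the accepted pairs $(i,j)$ with $i\ne j$ into three classes.

1. *The distance from $i$ to $j$ exceeds $2d+2$.* The eight dangling trees are disjoint. Delete $i$ and $j$, sum over the eight roots, and apply (6). The expected number of such pairs is $O(n^2Q^4)\le n^{a+o(1)}$.

2. *The distance is at most $2d+2$, and the ball of radius $3d+3$ around $i$ induces a tree.* The path from $i$ to $j$ enters at most one dangling tree of $i$ and at most one of $j$. So two of the four pairs consist of trees that avoid the path and are mutually disjoint. The expected number of paths of this length is at most $n^{1+o(1)}$. The path, the edges to the four roots, and the graphs off the path are independent. By (6), the expected number of such pairs is at most $n^{1+o(1)}Q^2\le n^{a/2+o(1)}$.

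3. *The distance is at most $2d+2$, and this ball contains a cycle.* In expectation there are at most $n^{o(1)}$ such vertices $i$, each with at most $n^{o(1)}$ choices of $j$.

After thinning, $\mathbb EW\le n^{a-\varepsilon/2+o(1)}$, so $W<n^a$ with high probability. Also $R\ge n^{\rho(a)-\varepsilon}$ with high probability, by binomial concentration. ∎

## Appendix B. Remaining proofs

### B.1. Proof of Proposition 2

**The threshold.** By the diagonalization of $L_d$, the quantity $\Phi_d(1)=\mathbb E_{Q_d}L_d^2$ increases to $\sum_kA_ks^{2(k-1)}$. This sum is finite exactly when $s^2\le\alpha$, and then $\beta=1$.

Consider the event that the root has exactly two children in $\tau$ and no extra child. On it, (1) gives $L_{d+1}\ge e^\mu(s/\lambda)^2L_d^{(1)}L_d^{(2)}$ with independent factors. Hence
$$\Phi_{d+1}(q)\ge c\,\Phi_d(q)^2$$
for some $c>0$ independent of $d$ and of $q\in[0,1]$.

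If $s^2>\alpha$, choose $d$ with $c\,\Phi_d(1)>1$. By Fatou's lemma, $c\,\Phi_d(q)>1$ for some $q<1$. Iterating the inequality shows that $\Phi_d(q)\to\infty$, so $\beta<1$.

**The upper bound.** Put $\kappa=\mu-1-\log\mu$, and let $\tau_d$ be $\tau$ cut at depth $d$. Given $\tau_d$, the two observed trees are i.i.d. Conditioning on $\tau_d$ therefore writes $L_d$ as a sum of nonnegative, positive semidefinite kernels of rank one. Let $L_{d,k}$ collect the terms with $|\tau_d|=k$. The Borel distribution of $|\tau|$ gives
$$\mathbb E_{Q_d}L_{d,k}\le\mathbb P(|\tau|\ge k)=O(e^{-\kappa k}).$$

As an operator, $L_{d,k}$ lies between $0$ and $L_d$. Its rank is at most the number of trees of size $k$ and depth at most $d$. By the min–max principle, its eigenvalues are bounded by that many top eigenvalues of $L_d$, all of which are indexed by trees of size at most $k$. Thus
$$\mathbb E_{Q_d}L_{d,k}^2\le\sum_{j\le k}A_js^{2(j-1)}=O(e^{gk}).$$

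Hölder's inequality gives $\mathbb E_{Q_d}L_{d,k}^{1+q}=O(e^{-k((1-q)\kappa-qg)})$. By Minkowski's inequality, $\Phi_d(q)=\mathbb E_{Q_d}L_d^{1+q}$ is bounded in $d$ whenever $q<\kappa/(\kappa+g)$. This is the stated bound.

**Small $\lambda$.** Since $\kappa\sim\log(1/\lambda)$, only the lower bound on $1-\beta$ remains. Let $\sigma$ be a rooted tree with $k$ vertices and depth less than $d$. Then
$$P_d(\sigma,\sigma)\ge\frac{\mu^{k-1}e^{-\lambda(2-s)k}}{\mathrm{aut}(\sigma)},\qquad Q_d(\sigma,\sigma)=\frac{\lambda^{2(k-1)}e^{-2\lambda k}}{\mathrm{aut}(\sigma)^2}.$$
So this pair contributes at least $(s^2\lambda^{1-q})^{k-1}e^{-4\lambda k}\,\mathrm{aut}(\sigma)^{-(1-q)}$ to $\Phi_d(q)$.

Take a path of $m+D$ vertices rooted at one end. Identify each of its first $m$ vertices with the root of an arbitrary tree of size $D$. This yields $A_D^m$ distinct rooted trees of size $(m+1)D$, each with at most $(D!)^m$ automorphisms. Letting $m\to\infty$, we see that $\beta\le q$ whenever
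$$A_D\big(s^2\lambda^{1-q}e^{-4\lambda}\big)^D>(D!)^{1-q}.$$
Fix $0<g'<g$, and choose $D$ with $A_D(s^2e^{-g'})^D>1$. The condition then holds with $1-q=g'/\log(1/\lambda)$ for all small $\lambda$. ∎

### B.2. Proof of Lemma 4

**Regularity.** Exploring the set $V_\ell$ of Section 4.1 level by level dominates it by a branching process with $\ell+1$ levels of subcritical clusters. For fixed $\ell$, its size has an exponential moment bounded uniformly in $n$. Hence
$$\mathbb P(|V_\ell|>C\log n)\le n^{-2}\tag{7}$$
for $C=C(\ell)$ large enough. The case $\ell=1$ and a union bound give (R3).

The expected number of open components of type $T$, with $k=|T|$, is
$$\bar o_T=\frac{n(n-1)\cdots(n-k+1)}{\mathrm{aut}(T)}\,p^{k-1}(1-\lambda/n)^{k(n-k)+\binom k2-k+1}.$$
Replacing $p$ by $(1-p)p'$ gives $\bar c_T$. Since $K^K=n^{o(1)}$, this proves (3) and shows that there are $n^{o(1)}$ types.

Resampling one pair changes it with probability $O(1/n)$, and changes each count in (R1) and (R2) by at most two. By the Efron–Stein inequality, each count has variance $O(n)$. Chebyshev's inequality and a union bound give (R1) and (R2) with failure probability $n^{-1+o(1)}$. The same argument shows that $\mathcal G$ has at least two isolated vertices.

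**Tameness.** The expected number of trees on $k$ vertices in $\mathcal G$, together with $j$ further edges among their vertices, is at most $n\lambda^{-1}(e\lambda)^k(k^2\lambda/n)^j$. For a large constant $j$, its sum over $k\le C_1\log n$ is $O(1/n)$. This gives the bound on $e(G[U])$.

Let $\psi(x)=x\log(1+x)$. For a tree in $\mathcal G$ on a set $U$ of size $k$, let $a_v$ be the degree of $v$ in the tree, and let $b_v$ be its number of neighbors outside $U$. Given the tree, the $b_v$ are independent binomials with $\mathbb Ee^{\psi(b_v)/2}=O(1)$. For $k\ge2$, there are $(k-2)!/\prod_v(a_v-1)!$ trees on $U$ with given degrees, and $\sum_{a\ge1}e^{\psi(a)/2}/(a-1)!<\infty$. Hence, for every $k\ge1$,
$$\mathbb E\sum_{\text{trees of size }k}\exp\Big(\tfrac12\sum_v\big(\psi(a_v)+\psi(b_v)\big)\Big)\le nC^k .$$
By Markov's inequality, with probability $1-O(1/n)$ all these exponents are $O(\log n)$ for $k\le C_1\log n$. Finally, $\deg(v)\le a_v+b_v+j$, so $\psi(\deg v)\le9(\psi(a_v)+\psi(b_v)+\psi(j))$. The same proof applies to $\mathcal H$. ∎

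### B.3. Proof of Lemma 8

Tameness follows from Lemma 4 and the size bound from (7). Explore $V_{r+1}$ and $V'_{r+1}$ together, revealing only edges to undiscovered vertices. Every other variable on a pair of discovered vertices is either unrevealed or known to be absent. So a further edge appears among the first $C(r)\log n$ discovered vertices with probability $O(\log^2n/n)$. If none appears, the exploration finds both sets and they span a tree. This proves the first claim.

On $\mathcal E$, the variable $\Lambda_r$ is a function of the rooted shape $\mathsf t$ of that tree, with edges typed by $\mathcal I$, $\mathcal A$ or $\mathcal B$. Suppose that $\mathsf t$ has $N=O(\log n)$ vertices and $e_{\mathcal I},e_{\mathcal A},e_{\mathcal B}$ edges of the three types, and put $N'=|V_r|+|V'_r|$. The probability of this shape is at most
$$\frac{n^{N-1}}{\mathrm{aut}(\mathsf t)}\,p^{e_{\mathcal I}}\,p'^{\,e_{\mathcal A}+e_{\mathcal B}}\,(1-p)^{N(n-N)}(1-p')^{N'(n-N)}.$$

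In the Galton–Watson model, give type $\mathcal I$ to the edges of $\tau$, and type $\mathcal A$ or $\mathcal B$ to the edges joining $\tau$ to its extra children in $t$ or $t'$. Give each remaining edge type $\mathcal I$ independently with probability $s$, and otherwise the type of its side. The first $r+1$ levels then have shape $\mathsf t$ with probability
$$\frac{1}{\mathrm{aut}(\mathsf t)}\,\mu^{e_{\mathcal I}}\,(\lambda(1-s))^{e_{\mathcal A}+e_{\mathcal B}}\,e^{-\mu N-\lambda(1-s)N'}.$$

The ratio of these two expressions is $(1+o(1))^N=n^{o(1)}$. In the Galton–Watson model, $\Lambda_r$ is a sub-sum of $\Lambda$. Hence $\mathbb E[\mathbf 1_{\mathcal E}\Lambda_r^q]\le n^{o(1)}\,\mathbb E[\Lambda^q]$, and (2) completes the proof. ∎
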